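\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\Span}{span}
\newcommand{\R}{\mathbb{R}}
\newcommand{\II}{\mathrm{II}}
\newcommand{\proj}{\operatorname{proj}}
\newcommand{\one}{\mathbf{1}}

\title{Isometries, Multiplicity and Rigidity of the Equilibrium Manifold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
For smooth pure exchange economies with fixed aggregate resources and endowments
unrestricted in sign, we prove that the intrinsic metric of the equilibrium
manifold $E(r)$ determines the natural projection: every isometry between two
such manifolds covers a rigid motion of the space of economies. The numbers of
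commodities and consumers are arbitrary, and no genericity is assumed. Up to that
motion, the metric therefore determines the number of equilibria of every economy
and the set of singular economies. This goes beyond the equivalence between
flatness and uniqueness in \cite{LoiMatta2026}, which concerns the Euclidean
metric. The conclusion also holds for isometries between connected open subsets,
apart from one explicit exception, a cylinder over a hyperbolic paraboloid. When
incomes are positive, the metric also determines the directions of the
equilibrium prices up to one orthogonal transformation. Finally, let resources
vary, let demands be nonnegative, and suppose that income effects span the
commodity space on a dense set, which requires at least as many consumers as
commodities. Then, among economies of the same size, the metric determines every
individual demand function up to relabelling consumers and commodities.
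\end{abstract}

\noindent\textbf{Keywords:} equilibrium manifold; natural projection; isometric
rigidity; multiplicity of equilibria; identification.

\smallskip
\noindent\textbf{JEL classification:} C62; D50; D51.

\section{Introduction}

In the approach of Debreu \cite{Debreu1970} and Balasko \cite{Balasko1988}, the
qualitative theory of an exchange economy is the study of one map, the natural
projection from the equilibrium manifold to the space of endowments. Its
preimages count equilibria, and its critical points are where comparative statics
breaks down. The manifold by itself, as a smooth manifold, carries none of this
information: it is diffeomorphic to a Euclidean space whatever the preferences.
It also inherits a Riemannian metric from the price--endowment space. We ask how
much of the economy can be recovered from that metric alone.

Loi and Matta \cite{LoiMatta2018} showed that the metric detects uniqueness when
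there are two commodities: the fixed-resource manifold $E(r)$ is flat exactly
when every economy has a single equilibrium price. Loi, Matta and Uccheddu
\cite{LoiMattaUccheddu2023} treated two consumers, and the general case was
settled in \cite{LoiMatta2026}. A parallel line of work
\cite{LoiMatta2021,LoiMatta2026} replaces flatness with minimality. By Balasko's
criterion \cite[Theorem 7.3.9]{Balasko1988}, uniqueness for all endowments means
that the price is constant. These results thus separate one very special case
from all the others. They do not say whether the geometry of a curved $E(r)$
knows how many equilibria there are, or which economies have them. The relation
between the shape of the manifold and the primitives of the model is raised as a
largely unexplored issue in \cite{LoiMatta2021}.

Our first aim is to show that the metric knows the whole natural projection. Take
two fixed-resource equilibrium manifolds, with endowments unrestricted in sign as
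in the papers above. Theorem~\ref{thm:global} states that every isometry between
them covers a rigid motion of the spaces of economies. It follows that whether
two equilibria belong to the same economy, how many equilibria that economy has,
and whether they are regular are all properties of the abstract Riemannian
manifold. Theorem~\ref{thm:local} gives the local version, which applies to
connected regions of positive endowments. It has exactly one exception, and that
exception occurs for two-good Cobb--Douglas economies. Theorem~\ref{thm:prices}
recovers the numbers of commodities and consumers and the angles between
equilibrium prices, provided the price-income manifolds contain no straight line.
This is automatic when incomes are positive.

Our second aim is to reach the primitives. When total resources vary, the
equilibrium manifold is known to identify individual demands, under suitable
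hypotheses; see Balasko \cite{Balasko2004}, Chiappori, Ekeland, K\"ubler and
Polemarchakis \cite{CEKP2004}, and Carvajal and Riascos
\cite{CarvajalRiascos2005}. In those results one is given the price and the
endowments at each point. Theorem~\ref{thm:demand} uses only the lengths of
curves in the manifold. For nonnegative demands whose income effects span the
commodity space on a dense set, it shows that an isometry onto the manifold of
any economy of the same size is a relabelling of consumers and commodities.

The classical rigidity theorems for submanifolds \cite{DajczerTojeiro2019} do not
yield these statements. They need a sufficiently nondegenerate second fundamental
form, and ruled submanifolds are their standard exceptions. Moreover, a congruence
of the ambient spaces could mix prices with endowments. We start instead from the
formula for the mixed terms of the second fundamental form found in
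\cite{LoiMatta2026}, and apply it to two equilibrium structures on one Riemannian
manifold. A dimension count shows that the linear fibers of each structure have
constant price in the other, unless both price maps have rank one. In rank one,
the only obstruction is a doubly ruled surface, and positivity of prices excludes
it globally. The size of a price change is then recovered as the least distance
between neighbouring fibers.

Section~\ref{sec:setup} describes the manifold and its fibers.
Section~\ref{sec:comparison} proves the comparison lemma, and
Section~\ref{sec:rankone} treats the rank-one case. Section~\ref{sec:main}
establishes the rigidity of the natural projection. Sections~\ref{sec:prices}
and~\ref{sec:demand} recover prices and individual demands.

\section{The equilibrium manifold and its fibers}\label{sec:setup}

There are $L\geq2$ commodities and $M\geq2$ consumers. Put $n=M-1$ and
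\[
S=\{p\in\R^L: p_l>0 \text{ for all } l,\ p_L=1\}.
\]
With total resources $r$ fixed, an economy is a matrix
$\omega\in\Omega=\R^{n\times L}$ whose rows are the endowments of the first $n$
consumers. Their incomes form the vector $w=\omega p$. Let
$B\subset S\times\R^n$ be the set of price-income equilibria. The equilibrium
manifold and the natural projection are
\[
E=E(r)=\{(p,\omega)\in S\times\Omega:(p,\omega p)\in B\},
\qquad \pi(p,\omega)=\omega .
\]
Under the standard smoothness assumptions, $B$ is a submanifold diffeomorphic to
$\R^n$ \cite[Corollary 5.2.4]{Balasko1988}. Our standing assumption is only that
\emph{$B$ is a connected smooth submanifold of dimension $n$}. This also covers
the model in which consumption and incomes are required to be positive. The
manifold $E$ is connected, has dimension $nL$, and carries the metric
\[
g=|dp|^2+|d\omega|^2 .
\]
An equilibrium is \emph{regular} if $d\pi$ is invertible there, and
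\emph{critical} otherwise. We write $y\otimes v$ both for the matrix $yv^T$ and
for the linear form $\omega\mapsto y^T\omega v$.

Let $x=(p,\omega)\in E$ lie over $b=(p,\omega p)\in B$. Then
\begin{equation}\label{eq:tangent}
(\dot p,\dot\omega)\in T_xE
\iff (\dot p,\ \dot\omega p+\omega\dot p)\in T_bB .
\end{equation}
The \emph{fiber} over $b$ is a complete affine subspace of the ambient space,
with direction
\[
D=\{\xi\in\Omega:\xi p=0\}.
\]
We identify $\xi\in D$ with the tangent vector $(0,\xi)$. Set
\[
T=dp(T_xE),\qquad k=\dim T,\qquad K=\{y\in\R^n:(0,y)\in T_bB\}.
\]
These depend only on $b$, and $\dim K=n-k$. Vectors in $T$ have last coordinate
zero, so $p\notin T$. Consequently
\begin{equation}\label{eq:onto}
\text{every linear map } T\to\R^n \text{ is the restriction of some } \xi\in D .
\end{equation}
We denote the second fundamental form by $\II$, and put
$\kappa(X,Z)=\langle R(X,Z)Z,X\rangle$, where $R$ is the curvature tensor. Parts
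(b) and (c) of the next lemma restate the tangential lemma and the flatness
argument of \cite{LoiMatta2026} in the form we need.

\begin{lemma}\label{lem:basic}
\emph{(a)} Regular equilibria are dense in every fiber.

\emph{(b)} The linear map $J:\R^n\to N_xE$,
$J(y)=-\proj_{N_xE}(0,y\otimes e_L)$, has rank $k$. For $\xi\in D$ and
$Z\in T_xE$,
\begin{equation}\label{eq:II}
\II(\xi,Z)=J\bigl(\xi\,dp(Z)\bigr),\qquad
\kappa(\xi,Z)=-\bigl|J\bigl(\xi\,dp(Z)\bigr)\bigr|^2 .
\end{equation}

\emph{(c)} An open subset of $E$ is flat if and only if $dp=0$ on it.
\end{lemma}

\begin{proof}
(a) There is a linear map $\Lambda:T\to\R^n/K$ such that $(v,y)\in T_bB$ exactly
when $v\in T$ and $y\equiv\Lambda v$ modulo $K$. By \eqref{eq:tangent}, $x$ is
regular exactly when $v\mapsto\omega v-\Lambda v$ is an isomorphism from $T$ to
$\R^n/K$. The determinant of this map is a polynomial on the fiber, and it is not
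identically zero by \eqref{eq:onto}.

(b) By \eqref{eq:tangent}, $\Ker J=K$. Along a curve with velocity $Z$, extend
$\xi$ to the section $\xi-(\xi p(t))\otimes e_L$ of $D$. Its derivative is
$-(\xi\,dp(Z))\otimes e_L$, which gives the first formula. In particular
$\II(\xi,\xi)=0$, and the Gauss equation gives the second.

(c) Where $k\geq1$, \eqref{eq:onto} and \eqref{eq:II} give a plane of negative
curvature. An open set on which $dp=0$ is locally an open subset of some
$\{p\}\times\Omega$.
\end{proof}

\section{The comparison lemma}\label{sec:comparison}

Let $E'$ be a second equilibrium manifold. Its data carry primes, and $L',M'$ may
differ from $L,M$. Let $\Phi:W\to W'$ be an isometry, that is, a
metric-preserving diffeomorphism, between open subsets of $E$ and $E'$. We use
$\Phi$ to regard $p',\omega',D',J',\II'$ as objects on $W$. Then $nL=n'L'$ and
\[
|dp|^2+|d\omega|^2=|dp'|^2+|d\omega'|^2 .
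\]
The obstruction to rigidity is the open set
\[
U=\{x\in W: dp(D'_x)\neq0\}.
\]

\begin{lemma}[Comparison lemma]\label{lem:comparison}
At every point of $U$ one has $dp'(D)\neq0$ and $\rank J=\rank J'=1$. In
particular, $U$ is unchanged when the roles of $E$ and $E'$ are exchanged.
\end{lemma}

\begin{proof}
Since $dp\neq0$ at the point, $J\neq0$. Computing $\kappa(\xi,\xi')$ in both
structures gives
\begin{equation}\label{eq:two}
\bigl|J\bigl(\xi\,dp(\xi')\bigr)\bigr|=\bigl|J'\bigl(\xi'\,dp'(\xi)\bigr)\bigr|
\qquad(\xi\in D,\ \xi'\in D').
\end{equation}
By \eqref{eq:onto} the left side is not identically zero. Hence $J'\neq0$ and
$dp'(D)\neq0$. Put $j=\dim dp(D')$ and $j'=\dim dp'(D)$, so that $j,j'\geq1$.

Consider the subspace of those $\xi\in D$ for which \eqref{eq:two} vanishes for
all $\xi'$. According to the left side, it is the kernel of the map
\[
D\longrightarrow\operatorname{Hom}\bigl(dp(D'),\operatorname{Im}J\bigr),
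\qquad \xi\longmapsto J\circ\xi .
\]
This map is onto by \eqref{eq:onto}, so the codimension is $j\rank J$. According
to the right side, and \eqref{eq:onto} for $E'$, the subspace is the kernel of
$dp'|_D$, whose codimension is $j'$. Thus $j'=j\rank J$. Symmetrically,
$j=j'\rank J'$. Both ranks are therefore equal to one.
\end{proof}

\begin{lemma}\label{lem:straight}
On the interior of $W\setminus U$, the form $\II$ vanishes on $D'\times D'$.
\end{lemma}

\begin{proof}
Let $\xi'\in D'$. The geodesic with velocity $\xi'$ runs in a fiber of $E'$, so
$p$ is constant along it near the initial point. Its acceleration in the ambient
space of $E$ is therefore a normal vector of the form
$\II(\xi',\xi')=(0,\zeta)$. This means that $\zeta$ is orthogonal to the image of
$d\pi$. Hence $\zeta=0$ at regular equilibria, and these are dense. Continuity
and polarization finish the proof.
\end{proof}

\section{The rank-one case}\label{sec:rankone}

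We now describe $U$. A \emph{quadratic piece} of $B$ is a nonempty open subset on
which
\begin{equation}\label{eq:piece}
p=p^0+s\,p^1,\qquad y\cdot w=\varphi(s).
\end{equation}
Here $p^0$, $p^1\neq0$ and $y\neq0$ are constant vectors, $s$ is a function with
$ds\neq0$, and $\varphi$ is a polynomial of degree at most two. In words, prices
move along a line, and a fixed combination of incomes is at most quadratic in
the price.

\begin{lemma}\label{lem:tensor}
Let $N(t)=y(t)\otimes p(t)$, where $y(t)\neq0$, $p(t)\in S$ and $\dot p\neq0$.
Then $N$ and $\dot N$ are linearly independent. If
$\ddot N\in\Span\{N,\dot N\}$, then $\dot y\in\R y$.
\end{lemma}

\begin{proof}
The vectors $p$ and $\dot p$ are independent, which gives the first claim. Let
$\ddot N=\lambda N+\mu\dot N$ at some $t$, and multiply on the left by a vector
$u\perp y(t)$. We get $(u\cdot\ddot y-\mu\,u\cdot\dot y)\,p+2(u\cdot\dot y)\,\dot p=0$.
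Hence $u\cdot\dot y=0$.
\end{proof}

The next lemma refines, for the surfaces that concern us, Bonnet's theorem that
an isometry of skew ruled surfaces respects the rulings unless the surfaces are
applicable to a quadric (see \cite{Eisenhart1909}). We give a direct proof.

\begin{lemma}\label{lem:surface}
In Euclidean $(s,\alpha,z)$-space, let $\Sigma$ be an open piece of the surface
\begin{equation}\label{eq:surface}
cz=\varphi(s)-s\alpha,\qquad c>0,
\end{equation}
with $\varphi$ smooth. Suppose that $\Sigma$ is isometric to a surface $\Sigma'$
of the same kind, and that the rulings $s'=\mathrm{const}$ correspond to curves
transversal to the rulings $s=\mathrm{const}$. Then these curves are straight
lines, and $\varphi$ is locally a polynomial of degree at most two.
\end{lemma}

\begin{proof}
Use $(s,\alpha)$ as coordinates on a small rectangle, and put
\[
v=\varphi_s-\alpha,\qquad m=\varphi_{ss},\qquad \rho=c^2+s^2+v^2 .
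\]
Then $z_s=v/c$ and $z_\alpha=-s/c$. The Gaussian curvature is $-c^2/\rho^2$ and
the area form is $c^{-1}\sqrt\rho\,ds\,d\alpha$. Multiplying the area form by the
fourth root of the absolute curvature gives the intrinsic measure
$c^{-1/2}ds\,d\alpha$. The unit field $(1+s^2/c^2)^{-1/2}\partial_\alpha$ along
the rulings preserves this measure. The same computation on $\Sigma'$ shows that
the unit field $X'$ along the other family preserves it too.

By transversality, $X'=a\mathcal D$ with $a\neq0$ and
$\mathcal D=\partial_s+u\,\partial_\alpha$. Preservation of $ds\,d\alpha$ reads
\begin{equation}\label{eq:div}
\mathcal Da+a\,u_\alpha=0 .
\end{equation}
The integral curves of $X'$ are geodesics, so their acceleration is a multiple
$\mu(-z_s,-z_\alpha,1)$ of the normal. Differentiating $z=z(s,\alpha)$ twice
gives $\mu\rho/c^2=(m-2u)a^2/c$. With $\psi=(2u-m)/\rho$, this becomes
\begin{equation}\label{eq:acc}
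(\ddot s,\ddot\alpha,\ddot z)=\psi a^2\,(v,-s,-c).
\end{equation}
Since $\dot s=a$ and $\dot\alpha=au$, we obtain
\[
\mathcal Da=\psi va,\qquad \mathcal Du=-\psi(s+uv).
\]
By \eqref{eq:div}, $u_\alpha=-\psi v$. Differentiating $2u=m+\psi\rho$ in
$\alpha$ and using $\rho_\alpha=-2v$ gives $\psi_\alpha=0$. Now apply
$\mathcal D$ to $2u=m+\psi\rho$, using $\mathcal D\rho=2s+2v(m-u)$. The terms in
$uv$ cancel, leaving
\[
\psi_s\,(c^2+s^2+v^2)+2\psi m\,v+m_s+4\psi s=0 .
\]
For fixed $s$ this is a polynomial in $v$ that vanishes on an interval. Hence
\[
\psi_s=0,\qquad \psi m=0,\qquad m_s+4\psi s=0 .
\]
If the constant $\psi$ were nonzero, then $m\equiv0$ and so $s\equiv0$, which is
absurd. Thus $\psi=0$ and $m$ is constant. By \eqref{eq:acc} the curves are
straight.
\end{proof}

We shall use the Beez--Killing theorem
\cite[Chapter 4]{DajczerTojeiro2019}: if a connected Euclidean hypersurface has
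at least three nonzero principal curvatures at every point, then any other
isometric immersion of it in codimension one differs from it by a rigid motion.

\begin{lemma}\label{lem:U}
On $U$, the form $\II$ vanishes on $D'\times D'$. Moreover, every point of $U$
lies over a quadratic piece of $B$.
\end{lemma}

\begin{proof}
We work in a small connected neighbourhood in $U$, shrinking it when needed. By
Lemma~\ref{lem:comparison}, $k=k'=1$. So $p=p(s)$, where $s$ is arc length on the
price curve and $ds\neq0$. Then $F=(s,\omega)$ is an isometric immersion as a
hypersurface of $\R\times\Omega$. Let $h$ be its scalar second fundamental form.
Define $s'$, $F'$ and $h'$ in the same way.

Choose $y\neq0$ orthogonal to $K$. On $T_bB$ we have $y\cdot dw=\lambda\,ds$ for
some number $\lambda$. By \eqref{eq:tangent}, the tangent space of $F$ is the
kernel of the covector
\[
\eta=(y^T\omega p_s-\lambda)\,ds+y\otimes p .
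\]
Along a line $\omega+t\xi$ in a fiber, this covector is
\begin{equation}\label{eq:conormal}
\eta+t\,(y^T\xi p_s)\,ds .
\end{equation}
The coefficient $y^T\xi p_s$ is nonzero for $\xi$ outside a hyperplane of $D$.
For such $\xi$, $h(\xi,\cdot)$ is a nonzero multiple of $ds$, while $ds(\xi)=0$.
Thus $\rank h\geq2$, and likewise $\rank h'\geq2$. By the Gauss equation, the
kernels of $h$ and $h'$ both equal the nullity space $\Delta$ of the curvature
tensor. In particular the two ranks agree.

\smallskip
\emph{Step 1: the rank is two.} Suppose it is at least three at a point, and
hence nearby. By the Beez--Killing theorem, we may identify the ambient spaces so
that $F=F'$. Then $ds'$ is a constant covector. Let $\ell$ be its
$\Omega$-component, viewed as a matrix.

At any point choose $\xi'\in D'$ with $ds(\xi')\neq0$ and with nonzero
coefficient $\gamma$ in the primed version of \eqref{eq:conormal}. This only
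requires avoiding two hyperplanes of $D'$. Along the corresponding line, the
hypersurface has a conormal whose $\Omega$-component is $N(t)=N(0)+t\gamma\ell$.
This conormal is also a nonzero multiple of $\eta$, so $N(t)=y(t)\otimes p(t)$
with $y\neq0$ and $\dot p\neq0$. Lemma~\ref{lem:tensor} gives $\dot y=\mu y$ for
some $\mu$, and hence
\[
\gamma\ell=y\otimes(\mu p+\dot p)\neq0 .
\]
So at every point $\R y$ is the column space of the fixed matrix $\ell$, and we
may take $y$ constant. Each leaf $s=\mathrm{const}$ is then an open piece of a
hyperplane $y^T\omega p(s)=\mathrm{const}$ in $\{s\}\times\Omega$. Therefore $h$
vanishes on the hyperplane $\Ker ds$, and $\rank h\leq2$. This is a contradiction.

\smallskip
\emph{Step 2: the nullity is constant.} Take $\xi\in D$ such that $h(\xi,\cdot)$
is a nonzero multiple of $ds$. Since $\Delta$ has codimension two,
$\Ker ds=\Delta\oplus\R\xi$. Thus $h$ vanishes on $\Ker ds$, and the leaves
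$s=\mathrm{const}$ are open pieces of hyperplanes of $\{s\}\times\Omega$. The
hypersurface consequently has an equation
\[
N(s)(\omega)=\varphi(s),\qquad N(s)=y(s)\otimes p(s).
\]
Its Hessian shows that $\Delta=\{0\}\times(\Ker N\cap\Ker N_s)$. Hence $\Delta$
is parallel, for the Levi-Civita connection, in the directions of $\Ker ds$. By
symmetry it is parallel in the directions of $\Ker ds'$. These two hyperplanes
are different, because $D'$ lies in the second and not in the first. So $\Delta$
is parallel. Since $h(\Delta,\cdot)=0$, it is a constant subspace of the ambient
space. It follows that $\Span\{N,N_s\}$ is a fixed plane.

\smallskip
\emph{Step 3: $N$ is affine in $s$.} By Step 2, $N_{ss}\in\Span\{N,N_s\}$. By
Lemma~\ref{lem:tensor} we may rescale $N$ so that $y$ is constant. Then $p(s)$
stays in a fixed plane through the origin, and so in a line of $S$. As $s$ is arc
length, $p=p^0+sp^1$.

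\smallskip
\emph{Step 4: reduction to a surface.} After shifting $s$ and multiplying $N$ by
a constant, we have $N=cz+s\alpha$, where $c>0$ and $\alpha,z$ are orthonormal
linear forms on $\Omega$. Thus $F$ is a piece of $\Sigma\times\Delta$, with
$\Sigma$ as in \eqref{eq:surface}. Likewise $F'$ is a piece of
$\Sigma'\times\Delta$. Each integral surface of $\Delta^\perp$ is a piece of both
$\Sigma$ and $\Sigma'$, and the two families of rulings are transversal on it.

By Lemma~\ref{lem:surface}, $h$ vanishes on $\Ker ds'=\Delta\oplus\R X'$, which
contains $D'$. Since the price curve is straight, $\II$ vanishes there as well.
The same lemma shows that $\varphi$ has degree at most two. Finally,
$y\cdot w=N(s)(\omega)=\varphi(s)$ and the map $E\to B$ is open, so
\eqref{eq:piece} holds on an open subset of $B$.
\end{proof}

\section{Isometries and the natural projection}\label{sec:main}

We say that $\Phi$ \emph{covers a rigid motion} if there is an affine isometry
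$G:\Omega\to\Omega'$ such that
\[
\pi'\circ\Phi=G\circ\pi .
\]

\begin{lemma}\label{lem:cover}
If $W$ is connected and $U=\emptyset$, then $\Phi$ covers a rigid motion.
\end{lemma}

\begin{proof}
By Lemmas~\ref{lem:comparison} and~\ref{lem:straight}, with the roles exchanged,
$dp'$ and $\II'$ vanish on $D$. So along each segment contained in $W$ and in a
fiber of $E$, the price $p'$ is constant and $\omega'$ is affine.

We first show that $|dp'|=|dp|$. Let $(p(t),\omega(t))$ be a curve in $W$ with
$\dot p(0)\neq0$. By \eqref{eq:onto}, there is $\xi_0\in D$ with
$\xi_0\dot p(0)=\dot\omega(0)p(0)$. Put
\[
\zeta(t)=\xi_0-t\dot\omega(0),\qquad
\xi(t)=\zeta(t)-\bigl(\zeta(t)p(t)\bigr)\otimes e_L .
\]
Then $\xi(t)p(t)=0$. Moreover $\zeta(t)p(t)$ vanishes to second order at $t=0$,
so $\dot\xi(0)=-\dot\omega(0)$. For small $t$ and $\lambda$ we have
\[
\Phi\bigl(p(t),\omega(t)+\lambda\xi(t)\bigr)
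=\bigl(p'(t),\omega'(t)+\lambda\beta(t)\bigr),
\qquad \beta(t)=d\omega'(\xi(t)).
\]
Comparing the lengths of the $t$-derivatives at $t=0$ gives
\[
|\dot p|^2+(1-\lambda)^2|\dot\omega|^2
=|\dot p'|^2+|\dot\omega'+\lambda\dot\beta|^2 .
\]
Both sides are polynomials in $\lambda$, so we may put $\lambda=1$. This yields
$|\dot p'|\leq|\dot p|$. By continuity, $|dp'|\leq|dp|$ on all tangent vectors at
points where $dp\neq0$. On the interior of the set where $dp=0$, the metric is
flat, so $dp'=0$ by Lemma~\ref{lem:basic}(c). The inequality thus holds on a
dense set, and hence on $W$. By symmetry it is an equality, and therefore
\[
|d\omega'|=|d\omega| .
\]

Near a regular equilibrium $\omega$ is a chart, and $\omega'$ is an isometric
map between open sets of Euclidean spaces of equal dimension. So $\omega'=G\omega$
there, for some affine isometry $G$.

Now let $x\in W$ be arbitrary. Choose a neighbourhood $B_0\times C$ of $x$ in
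$W$, where $B_0\subset B$ is open and $C$ is a ball in affine coordinates on the
fibers. By Lemma~\ref{lem:basic}(a), the copy of $C$ through $x$ contains a
regular equilibrium. Near it we have $\omega'=G\omega$. Both sides are affine on
each copy of $C$, so the equality extends to $B_1\times C$ for a smaller
neighbourhood $B_1$ of the base point of $x$. Thus every point has a
neighbourhood on which $\omega'=G\omega$ for some $G$. This $G$ is unique because
regular equilibria are dense. It is therefore locally constant, and $W$ is
connected.
\end{proof}

\begin{theorem}\label{thm:global}
Let $E$ and $E'$ be fixed-resource equilibrium manifolds as in
Section~\ref{sec:setup}, with any numbers of commodities and consumers. Every
isometry $\Phi:E\to E'$ covers a rigid motion.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:straight} and~\ref{lem:U}, $\II$ vanishes on $D'\times D'$ on a
dense subset of $E$, and hence everywhere. A complete line in a fiber of $E'$
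therefore corresponds to a geodesic of $E$ that is defined on all of $\R$ and has
zero ambient acceleration. Along it, every price is an affine function on $\R$
with positive values, so it is constant. Thus $U=\emptyset$, and
Lemma~\ref{lem:cover} applies.
\end{proof}

\begin{corollary}
Let $\Phi:E\to E'$ be an isometry, and let $G$ be the motion that it covers.
\begin{enumerate}
\item For every economy $\omega$, regular or not, $\Phi$ maps the equilibria of
$\omega$ bijectively onto those of $G\omega$. In particular, for each $m$, the
sets of economies with exactly $m$ equilibria are congruent.
\item $\Phi$ preserves critical equilibria, and $G$ preserves singular economies.
\item Along corresponding paths of equilibria, the price paths have equal length.
\item Suppose that in both models the indices of the equilibria of a regular
economy add up to one, as in the standard smooth setting \cite{Dierker1972}. Then
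$\Phi$ preserves the index of every regular equilibrium.
\end{enumerate}
\end{corollary}

\begin{proof}
The first three statements follow from $\pi'\circ\Phi=G\circ\pi$ and
$|dp|^2=g-|d\omega|^2$. The index is the sign of the Jacobian of $\pi$ for a
suitable orientation of the connected manifold $E$. So $\Phi$ either preserves
all indices or reverses all of them, and the sum rule excludes reversal.
\end{proof}

If $E'$ has constant price, statement 1 says that an equilibrium manifold
isometric to Euclidean space has exactly one equilibrium for every economy, in
agreement with \cite{LoiMatta2026}. In general, the whole projection is
preserved. This includes the way in which loops of regular economies permute
equilibria, a phenomenon exhibited in \cite{LoiMatta2026b}.

The proof of Theorem~\ref{thm:global} uses complete fibers, and hence negative
endowments. The next result needs only an open region of the manifold.

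\begin{theorem}\label{thm:local}
For a fixed-resource equilibrium manifold $E$, the following are equivalent:
\begin{enumerate}
\item $B$ has no quadratic piece;
\item every isometry from a connected open subset of $E$ onto an open subset of
a fixed-resource equilibrium manifold covers a rigid motion.
\end{enumerate}
\end{theorem}

\begin{proof}
If $B$ has no quadratic piece, then $U=\emptyset$ by Lemma~\ref{lem:U}, and
Lemma~\ref{lem:cover} applies.

Conversely, suppose that \eqref{eq:piece} holds on an open subset of $B$, and
normalize $|p^1|=1$. As in Step 4 of Lemma~\ref{lem:U}, the part of $E$ over it is
open in the cylinder $cz=\varphi(s)-s\alpha$. After translating $\alpha$ and $z$,
this equation becomes
\[
cz=\gamma\,s\,\tilde s,\qquad
\tilde s=\frac{ms/2-\alpha}{\gamma},\qquad \gamma=\sqrt{1+m^2/4},
\]
where $m=\varphi_{ss}$. Both $s$ and $\tilde s$ are unit linear forms on the
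$(s,\alpha)$-plane. The reflection that exchanges them preserves the cylinder and
fixes the points where $s=\tilde s$. Every fiber over the piece contains such a
point, because $\alpha$ is a nonconstant affine function on it. The reflection
therefore restricts to an isometry of a connected open subset of $E$. It takes
$|dp|^2=ds^2$ to $d\tilde s^2\neq ds^2$. An isometry covering a rigid motion must
preserve $|dp|^2=g-|d\omega|^2$, so this one covers none.
\end{proof}

\begin{remark}
There is no quadratic piece if $dp$ has rank at least two on a dense set, or if
the set of equilibrium prices contains no segment. The exception does occur,
however. Take two commodities and Cobb--Douglas consumers whose budget shares
$a_i$ for the first good are not all equal. Market clearing reads
\[
\sum_{i=1}^n(a_i-a_M)w_i=(1-a_M)r_1p_1-a_Mr_2 ,
\]
so all of $B$ is a quadratic piece. For such economies, a local isometry can
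exchange the price with an endowment coordinate. By Theorem~\ref{thm:global}, no
such map extends to the whole manifold.
\end{remark}

\begin{remark}
Theorems~\ref{thm:global} and~\ref{thm:local} use only that the ambient metric is
the sum of a Euclidean metric on prices and a Euclidean metric on endowments.
They remain valid for any units of measurement, and for the metric that also
counts the endowment of the last consumer.
\end{remark}

\section{Isometries and equilibrium prices}\label{sec:prices}

Write $\nu=p/|p|$ for the direction of the price vector. The orthogonal
complement of $D$ in $\Omega$ is $\R^n\otimes\nu$. So an isometry that preserves
fibers must respect the splitting of $\Omega$ into consumers and commodities, in
the following sense.

\begin{lemma}\label{lem:split}
Let $H\neq0$ be a Euclidean space and $A$ a linear isometry of $H\otimes\R^L$.
Let $(\nu_j)$ and $(\nu_j')$ be families of unit vectors with positive
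coordinates such that $A(H\otimes\nu_j)=H\otimes\nu_j'$. Then there are
orthogonal maps $O$ of $H$ and $Q$ of $\R^L$ such that
\[
\nu_j'=Q\nu_j,\qquad A(y\otimes\nu_j)=Oy\otimes Q\nu_j
\]
for all $j$ and all $y\in H$.
\end{lemma}

\begin{proof}
Write $A(y\otimes\nu_j)=O_jy\otimes\nu_j'$, with $O_j$ orthogonal. Taking inner
products gives
\[
(\nu_i\cdot\nu_j)\,I=(\nu_i'\cdot\nu_j')\,O_i^TO_j .
\]
Both scalars are positive, so they are equal and $O_i=O_j$. Two families with the
same inner products differ by an orthogonal map.
\end{proof}

\begin{theorem}\label{thm:prices}
Suppose that neither $B$ nor $B'$ contains a complete straight line, as is the
case when incomes are positive. If $\Phi:E\to E'$ is an isometry, then $L=L'$,
$M=M'$, and $\Phi$ maps fibers onto fibers. Moreover, there are orthogonal
matrices $O$, $Q$ and a matrix $C\in\Omega$ such that
\[
\frac{p'}{|p'|}=Q\,\frac{p}{|p|},\qquad
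\frac{w'}{|p'|}=O\,\frac{w}{|p|}+C\,\frac{p'}{|p'|}
\]
throughout $E$. If the equilibrium prices span $\R^L$, then
$\omega'=O\omega Q^T+C$.
\end{theorem}

\begin{proof}
The proof of Theorem~\ref{thm:global} shows that a line in a fiber of $E'$
corresponds to a complete line in $E$ with constant price. Along it $w=\omega p$
is affine, and so it is constant by hypothesis. Hence $D'\subset D$, and by
symmetry $D'=D$. From $nL=n'L'$ and $n(L-1)=n'(L'-1)$ we get $n=n'$ and $L=L'$.

By Theorem~\ref{thm:global}, $\omega'=A\omega+C$ with $A$ a linear isometry. It
maps $\{\xi:\xi p=0\}$ onto $\{\xi:\xi p'=0\}$. Hence it maps $\R^n\otimes\nu$
onto $\R^n\otimes\nu'$, and Lemma~\ref{lem:split} provides $O$ and $Q$. The
identity $\langle A\omega,Oy\otimes\nu'\rangle=\langle\omega,y\otimes\nu\rangle$
gives $(A\omega)\nu'=O\omega\nu$, which is the formula for incomes. If the
vectors $\nu$ span $\R^L$, then $A\omega=O\omega Q^T$ for all $\omega$.
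\end{proof}

\section{Isometries and individual demand}\label{sec:demand}

In this section total resources vary. Consumer $i$ has a smooth demand function
\[
f_i:S\times(0,\infty)\to\R^L_+,\qquad p\cdot f_i(p,w_i)=w_i .
\]
Utility maximization is not required. On $\mathcal B=S\times(0,\infty)^M$, put
$r(p,w)=\sum_if_i(p,w_i)$. Economies are now $M\times L$ matrices with rows
$\omega_i$, and the equilibrium manifold is
\[
\mathcal E=\Bigl\{(p,\omega)\in S\times\R^{M\times L}:\
w=\omega p\in(0,\infty)^M,\ \sum_i\omega_i=r(p,w)\Bigr\},
\]
with the induced metric. Incomes are positive, and endowments are again
unrestricted in sign. Call $(p,w)\in\mathcal B$ a \emph{spanning point} if the
income effects $\partial_wf_i(p,w_i)$, $i=1,\dots,M$, span $\R^L$. Such points
form an open set, which is empty unless $M\geq L$. For real-analytic demands this
set is dense as soon as it is nonempty. For Cobb--Douglas consumers whose vectors
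of budget shares span $\R^L$, it is all of $\mathcal B$.

\begin{theorem}\label{thm:demand}
Let $(f_i)$ and $(f_i')$ be two profiles of demand functions as above, with the
same $M\geq L\geq2$. Suppose that the spanning points of $(f_i)$ are dense. If
$\Phi:\mathcal E\to\mathcal E'$ is an isometry, then there are a permutation
$\sigma$ of the consumers and a permutation matrix $Q$ fixing the last commodity
such that
\[
f'_{\sigma(i)}(Qp,w_i)=Qf_i(p,w_i)\qquad\text{for all } i,\ p,\ w_i .
\]
Moreover, $\Phi$ is the corresponding relabelling: $p'=Qp$ and
$\omega'_{\sigma(i)}=Q\omega_i$.
\end{theorem}

\begin{proof}
Let $\one=(1,\dots,1)\in\R^M$ and $H=\one^\perp$. A subscript $0$ denotes
orthogonal projection onto $H$, applied column by column to matrices. Then
$\omega=\omega_0+M^{-1}\one\otimes r$. So $\mathcal E$ is an affine bundle over
$\mathcal B$, with fibers $\{\omega_0\in H\otimes\R^L:\omega_0p=w_0\}$, and
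\begin{equation}\label{eq:metric}
g=|dp|^2+M^{-1}|dr|^2+|d\omega_0|^2 .
\end{equation}
The fibers have direction $D=\{\xi\in H\otimes\R^L:\xi p=0\}$. The manifold is
connected, and $\omega_0$ is a submersion to $H\otimes\R^L$.

\smallskip
\emph{Step 1: $\Phi$ preserves fibers.} Statement \eqref{eq:onto} and formula
\eqref{eq:II} hold for both manifolds, with the same proofs and with $H$ in place
of $\R^n$. Now $J(y)=0$ exactly when $\sum_iy_i\,\partial_wf_i=0$. Since
$p\cdot\partial_wf_i=1$, the map $y\mapsto\sum_iy_i\,\partial_wf_i$ takes $H$
onto $p^\perp$ at a spanning point. There $\rank J=L-1$.

An equilibrium is regular exactly when the map
\[
v\longmapsto\partial_pr(v)+\sum_i(\omega_i\cdot v)\,\partial_wf_i
\]
from $\{v:v_L=0\}$ to $p^\perp$ is invertible. Over a spanning point, moving
$\omega$ in its fiber adds an arbitrary linear map to this one. So regular
equilibria are dense in $\mathcal E$. Consequently Lemma~\ref{lem:straight}
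holds, and the proof of Lemma~\ref{lem:comparison} applies over spanning points.

We claim that $\II$ vanishes on $D'\times D'$. If $L\geq3$, the open set $U$
contains no point over a spanning point, so it is empty, and the claim follows.

If $L=2$, both manifolds are hypersurfaces, and we take $s=p_1$. Consider the
part of $U$ over spanning points, where $J$ and $J'$ are nonzero. As in
Lemma~\ref{lem:U}, $h$ and $h'$ have the same rank, which is at least two. Where
it is at least three, the Beez--Killing theorem gives $h=\pm h'$, and so $h$
vanishes on $D'$. On an open set where it is two, Step 2 of that lemma shows that
$\mathcal E$ has an equation $N(s)(\omega)=\varphi(s)$ with $\Span\{N,N_s\}$ a
fixed plane. The restriction of $N$ to $H\otimes\R^2$ annihilates $D$, so it
equals $y(s)\otimes p(s)$, and $y\neq0$ because $J\neq0$. By
Lemma~\ref{lem:tensor}, restriction is injective on that plane, and we may
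rescale $N$ so that $y$ is constant. Then $N$ is affine in $s$. The same is true
for $\mathcal E'$, and Step 4 of Lemma~\ref{lem:U} shows that $h$ vanishes on
$D'$. The claim follows by density.

Lines in the fibers of $\mathcal E'$ are thus complete straight lines in
$\mathcal E$. Along them $p$ is affine and positive, hence constant. Then $w$ is
affine and positive, hence constant. So $D'\subset D$, and the dimensions are
equal. Therefore $\Phi$ induces a diffeomorphism $(p,w)\mapsto(p',w')$ of
$\mathcal B$. We regard $r'$ as a function of $(p,w)$ through it.

\smallskip
\emph{Step 2: $\Phi$ preserves prices, up to relabelling.} Fix a tangent vector
$(\dot p,\dot w)$ to $\mathcal B$. Consider the infimum of $|Z|^2$ over all its
lifts $Z$, at all points of the fiber. Lifts are characterized by
$\dot\omega_0p+\omega_0\dot p=\dot w_0$. If $\dot p\neq0$, we can choose
$\omega_0$ in the fiber with $\omega_0\dot p=\dot w_0$ and take $\dot\omega_0=0$.
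By \eqref{eq:metric}, the infimum is then $|\dot p|^2+M^{-1}|\dot r|^2$. It is
preserved by $\Phi$. Vectors with $\dot p\neq0$ and $\dot p'\neq0$ are dense, so
\begin{equation}\label{eq:base}
|dp|^2+M^{-1}|dr|^2=|dp'|^2+M^{-1}|dr'|^2,\qquad |d\omega_0|=|d\omega_0'| .
\end{equation}
Since $\omega_0$ is a submersion, $\omega_0'$ is locally an affine isometry of
$\omega_0$. By connectedness, $\omega_0'=A\omega_0+C$ globally. As $A$ preserves
the fiber directions, Lemma~\ref{lem:split} gives
\[
\nu'=Q\nu,\qquad \omega_0'=O\omega_0Q^T+C ,
\]
with $O$ orthogonal on $H$. Both $p$ and $p'$ range over all of $S$. So $Q$ maps
the positive orthant onto itself and is a permutation matrix.

At spanning points, $(p,r)$ is a submersion. By \eqref{eq:base},
$(p',r'/\sqrt M)$ is locally an affine isometry of $(p,r/\sqrt M)$. In particular
$p'=Qp/(Qp)_L$ is affine on an open set. If $(Qp)_L=p_l$ with $l\neq L$, one
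coordinate of $p'$ would be $1/p_l$. Hence $Q$ fixes the last commodity. After
relabelling commodities, we may assume that $Q=I$ and $p'=p$.

Now \eqref{eq:base} gives $|dr'|=|dr|$. So near each spanning point,
\begin{equation}\label{eq:r}
r'=\Gamma r+c
\end{equation}
for an orthogonal matrix $\Gamma$ and a vector $c$. It follows that
$\partial^2r'/\partial w_i\partial w_j=0$ for $i\neq j$ on a dense set, and hence
on all of $\mathcal B$.

\smallskip
\emph{Step 3: $\Phi$ preserves incomes, up to relabelling.} Fix $p$. The map
$w\mapsto w'$ is a diffeomorphism of the open orthant, of the form
\[
w'=Ow_0+Cp+\lambda(w)\one,\qquad
\lambda(w)=\frac{p\cdot r'}{M}=\sum_i\lambda_i(w_i).
\]
The last equality holds, with smooth $\lambda_i$, because the mixed derivatives
of $r'$ vanish. For $w\in\R^M$ put
\[
\chi(w)=-\min_j\,(Ow_0+Cp)_j .
\]
This function is piecewise affine and invariant under translation by $\one$. It
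is not affine, since $\chi(w)+\chi(-w)$ is unbounded. For each $w$, the map
$t\mapsto\lambda(w+t\one)$ is a diffeomorphism from $(-\min_iw_i,\infty)$ onto
$(\chi(w),\infty)$. Its derivative never vanishes, so it has the same sign
throughout the orthant.

Suppose that the sign is negative. Then
$\chi(w)=\lim_{t\to\infty}\lambda(w+t\one)$, so the mixed second differences of
$\chi$ vanish. Thus $\chi(w)=\sum_i\chi_i(w_i)$ with each $\chi_i$ piecewise
affine. Invariance under $\one$ says that the slopes of the $\chi_i$, at
independently chosen points, add up to zero. Each slope is then constant and
$\chi$ is affine, a contradiction.

So the sign is positive, and $\lambda(w+t\one)\to\chi(w)$ as $t\downarrow0$ for
every $w$ on the boundary of the orthant. Taking $w$ with exactly one zero
coordinate shows that each limit $\lambda_i(0+)$ is finite. Taking $w=\tau e_i$,
$\tau>0$, then gives
\[
\lambda_i(\tau)+\sum_{j\neq i}\lambda_j(0+)=\chi(\tau e_i).
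\]
The left side is smooth and the right side is piecewise affine. Hence each
$\lambda_i$ is affine.

Thus $w\mapsto w'$ is an affine bijection of the orthant. Such a map is linear
and sends $e_i$ to $a_ie_{\sigma(i)}$, for a permutation $\sigma$ and numbers
$a_i>0$. Projecting onto $H$ gives
\[
Cp=0,\qquad O(e_i)_0=a_i\,(e_{\sigma(i)})_0 .
\]
The vectors $(e_i)_0$ are distinct and have equal length. So $a_i=1$, and
$\sigma$ is determined by $O$, independently of $p$. Since $p$ was arbitrary,
$C=0$. After relabelling consumers, we have $w'=w$ and $\omega_0'=\omega_0$.

\smallskip
\emph{Step 4: the demands agree.} Now $p\cdot r'=\sum_iw_i=p\cdot r$. By
\eqref{eq:r}, $p\cdot((\Gamma-I)r+c)=0$ on an open set of pairs $(p,r)$. This
forces $\Gamma=I$ and $c=0$. Hence $r'=r$ near every spanning point, and so
everywhere. Thus $\Phi$ is the identity, and
\[
\sum_if_i'(p,w_i)=\sum_if_i(p,w_i)\qquad\text{on }\mathcal B .
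\]
We conclude with the zero-income argument of Balasko \cite{Balasko2004}.
Nonnegativity and the budget identity imply that $f_j$ and $f_j'$ tend to zero
with $w_j$. Letting $w_j\to0$ for all $j\neq i$ gives $f_i'=f_i$.
\end{proof}

\begin{remark}
Under the hypothesis of Theorem~\ref{thm:demand}, the isometry group of
$\mathcal E$ is the finite group of relabellings that fix the last commodity and
preserve the demand profile. We do not know whether the theorem extends to
$M<L$. Theorems~\ref{thm:global}--\ref{thm:prices} impose no relation between $M$
and $L$.
\end{remark}

\end{document}
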